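# Answer Set Solving on Random Layered Programs: A Sharp Threshold for Table Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming counts the answer sets of a disjunctive program using tables whose size is double exponential in the treewidth. We ask whether such tables are needed only for specially designed programs. We study random negation-free programs whose atoms form $2^{\Theta(b)}$ layers of $b$ atoms each. Every joint assignment of two consecutive layers is allowed with probability $2^{-\alpha b}$, where $0<\alpha<1$. These programs have treewidth $k=2b-1$. We prove that, with high probability, the table size has a sharp threshold at $\alpha^*\approx0.7729$, the positive fixed point of the binary entropy function. Above the threshold, the algorithm of Fichte, Hecher, Morak and Woltran, run unchanged on the natural decomposition, takes time $2^{O(k)}$. Below it, every tree-shaped system of tables that represents all answer sets contains a table with $2^{2^{\Omega(k)}}$ rows. The lower bound holds for all decompositions and needs no complexity assumption.

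## 1 Introduction

Many hard problems become tractable on instances of small treewidth. The usual method is dynamic programming (DP): one traverses a tree decomposition and summarizes the part of the instance seen so far in a table. The cost of the method is governed by the size of these tables, so it matters whether their worst-case size is typical or exceptional.

In answer set programming (ASP), the worst case is particularly severe. Jakl et al. [13] gave a DP algorithm for disjunctive programs, and Fichte et al. [9] extended the approach to choice rules, weight rules and optimization. A table row consists of a partial model together with a family of *counterwitnesses* to its minimality. For primal treewidth $k$, this leads to the factor $2^{2^{k+2}}$ in the running time. Fichte et al. nevertheless report good performance on random instances of small width.

Double-exponential lower bounds have been obtained by worst-case reductions [11, 12]. They are stated under the Exponential Time Hypothesis, whose refutation has recently been reported (see [10]). Capelli and Mengel [4] prove unconditionally that negation can increase the width of structured circuits exponentially, again on specially constructed inputs. For random disjunctive programs, Amendola et al. [2] bound the consistency threshold and study hardness experimentally. Carayol et al. [5] show that determinizing certain random automata has superpolynomial expected cost. Closest in spirit to our work, de Colnet et al. [6] locate thresholds for the OBDD size of random 2-CNF formulas. There, the size becomes exponential at the density at which the treewidth itself becomes large.

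In this paper, we determine when double-exponential tables are typical for random *layered* programs, whose treewidth does not depend on the density parameter $\alpha$. For $\alpha>\alpha^*\approx0.7729$, almost all of these programs are solved by the algorithm of [9] in single-exponential time. For $\alpha<\alpha^*$, almost all of them require double-exponential tables. This remains true if one changes the decomposition, prunes or merges rows, or counts with cancellation, as long as the tables represent all answer sets. At the same threshold, the least treewidth of a CNF encoding of the answer sets jumps from $O(k)$ to $2^{\Omega(k)}$. To our knowledge, these are the first double-exponential lower bounds in the treewidth for random programs. Our programs are dense and have exponential length in $k$, and we make no claim about the sparse benchmark generator of [9].

## 2 Formal Background

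### 2.1 Answer Set Programming

We only need negation-free disjunctive rules $a_1\vee\dots\vee a_p\leftarrow a_{p+1},\dots,a_r$, where the head or the body may be empty. A set $M$ of atoms *violates* such a rule if it contains all body atoms and no head atom. A *program* $\Pi$ is a set of rules, and a *model* of $\Pi$ is a set of atoms that violates none of them. The *answer sets* of a negation-free program are its inclusion-minimal models.

### 2.2 Tree Decompositions and Tables

The *primal graph* of $\Pi$ joins two atoms if they occur in a common rule. The *incidence graph* joins each rule to its atoms. A *tree decomposition* (TD) of a graph assigns a bag $\chi(t)$ of vertices to each node $t$ of a rooted tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least width of a TD. In a *nice* TD, the root and the leaves have empty bags, and each inner node introduces a vertex, removes a vertex, or joins two children with the same bag.

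The algorithms $\mathcal{DP}_{\mathsf{PRIM}}$ and $\mathcal{DP}_{\mathsf{INC}}$ of [9] work on nice TDs of the primal and the incidence graph, respectively. For a negation-free program, the table of $\mathcal{DP}_{\mathsf{PRIM}}$ at $t$ consists of the rows
$$\big\langle\, M\cap\chi(t),\ \{C\cap\chi(t)\mid C\subsetneq M\}\,\big\rangle, \tag{1}$$
where $M$ and $C$ range over the models of the sub-program below $t$, taken over the atoms below $t$. An introduce node derives at most two rows from each row of its child, and a removal node derives one.

### 2.3 Table Schemes

Our lower bound should not depend on what a row stores. We therefore use the following form of a nondeterministic tree automaton, which is closely related to the structured circuits of [4].

**Definition 1.** A *table scheme* is a rooted tree in which each node has at most two children and *reads* at most one atom. Every atom is read exactly once. Each node has a finite set of *rows* and a set of *permitted combinations*. A combination consists of a row of the node, a row of each child, and a truth value for the atom read, if any.

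The scheme *accepts* $M$ if one can select a row at every node so that all resulting combinations are permitted under $M$. It is a scheme *for* $\Pi$ if it accepts exactly the answer sets of $\Pi$. Its *width* is the largest number of rows at a node.

On any nice TD, the tables of $\mathcal{DP}_{\mathsf{PRIM}}$ and of $\mathcal{DP}_{\mathsf{INC}}$ form such a scheme. An atom is read where it is removed, and a combination is permitted if the algorithm performs the corresponding derivation. At the root, only the row without counterwitnesses is permitted. A general scheme may depend arbitrarily on the whole program. In particular, it may omit all rows that lead to no answer set.

### 2.4 Layered Programs

Let $V_1,\dots,V_n$ be disjoint sets of $b$ atoms, called *layers*. A *state* is a pair $(i,X)$ with $X\subseteq V_i$. For $X\subseteq V_i$ and $Y\subseteq V_{i+1}$, let $r_{i,X,Y}$ be the rule with body $X\cup Y$ and head $(V_i\cup V_{i+1})\setminus(X\cup Y)$. A set $M$ violates this rule exactly when $M\cap V_i=X$ and $M\cap V_{i+1}=Y$.

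A *layered program* is a set of such rules. Its *transition graph* $\Gamma$ has an edge from $(i,X)$ to $(i+1,Y)$ if $r_{i,X,Y}$ is absent. We identify a directed path with the union of its sets. Thus the models are the paths from layer $1$ to layer $n$. For a set $Q$ of atoms, $\Gamma[Q]$ is the subgraph induced by the states $(i,X)$ with $X\subseteq Q$.

The *layer decomposition* is the nice TD that introduces $V_1$ and $V_2$, removes $V_1$, introduces $V_3$, removes $V_2$, and so on, one atom at a time. We write $t_i$ for its node with bag $V_i$.

**Example 1.** Let $V_1=\{x,x'\}$, $V_2=\{y,y'\}$ and $V_3=\{z,z'\}$. Suppose that $\Gamma$ has the edges $\emptyset\to\{y,y'\}$ and $\emptyset\to\{y\}$ out of layer 1. Out of layer 2, it has the edges $\{y,y'\}\to\{z\}$, $\{y,y'\}\to\{z'\}$ and $\{y\}\to\{z'\}$. The answer sets are $\{y,y',z\}$ and $\{y,z'\}$. The third model $\{y,y',z'\}$ is not minimal. The rows at $t_2$ are $\langle\{y,y'\},\{\{y\}\}\rangle$ and $\langle\{y\},\emptyset\rangle$.

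**Definition 2.** Fix $\alpha\in(0,1)$ and $\lambda>0$, and let
$$n=\lceil2^{\lambda b}\rceil,\qquad q=2^{-\alpha b},\qquad k=2b-1.$$
The *random layered program* $\Pi$ contains each rule $r_{i,X,Y}$ independently with probability $1-q$.

Equivalently, each possible edge of $\Gamma$ is present independently with probability $q$. The models of $\Pi$ are thus the solutions of a random binary constraint network on a path. Exponential length is necessary for double-exponential tables, since there are only $2^{nb}$ sets of atoms.

From now on, $\Pi$ denotes this random program, and *w.h.p.* means with probability tending to $1$ as $b\to\infty$. Asymptotic notation may hide constants that depend on $\alpha$ and $\lambda$.

## 3 Dynamic Programming on Random Layered Programs

Let $h(x)=-x\log_2x-(1-x)\log_2(1-x)$, and let $\alpha^*\approx0.7729$ be the unique solution of $h(x)=x$ in $(0,1)$. We have $h(x)>x$ on $(0,\alpha^*)$ and $h(x)<x$ on $(\alpha^*,1]$.

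Intuitively, the threshold arises as follows. Consider models with $\rho b$ atoms per layer. A state has about $2^{(h(\rho)-\alpha)b}$ successors of this size, so such models need $h(\rho)\ge\alpha$. Inside such a model, a counterwitness has about $2^{(\rho-\alpha)b}$ successors. If $\rho<\alpha$, few counterwitnesses survive for long. If $\rho>\alpha$, they spread until the model ceases to be minimal. Many independent counterwitnesses can persist only at $\rho=\alpha$, and this requires $h(\alpha)\ge\alpha$.

The following properties hold on both sides of the threshold.

**Proposition 1.** *W.h.p., $\Pi$ has primal treewidth $k$, size $2^{\Theta(k)}$, and $2^{2^{\Omega(k)}}$ answer sets.*

*Proof.* See Appendix A.4. ∎

### 3.1 Above the Threshold

**Theorem 1.** *If $\alpha>\alpha^*$, then w.h.p. $\mathcal{DP}_{\mathsf{PRIM}}$ runs in time $2^{O(k)}$ on the layer decomposition of $\Pi$.*

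*Proof (Idea).* For every partial model, all counterwitnesses pass through a constant number of states within a constant number of preceding layers. A row is then determined by the model on these layers and by one bit for each of these states. Appendix A.1 contains the full proof. ∎

### 3.2 Below the Threshold

We use the fooling set method of communication complexity [15], whose use for compiled representations is developed in [3].

**Definition 3.** Let $(A,B)$ be a partition of the atoms. The two *mixes* of sets $M$ and $M'$ are $(M\cap A)\cup(M'\cap B)$ and $(M'\cap A)\cup(M\cap B)$. A family of answer sets is *fooling* for $(A,B)$ if any two distinct members have a mix that is not an answer set.

**Example 2.** In Example 1, take $A=V_1\cup V_2$ and $B=V_3$. The two answer sets form a fooling family, because their mix $\{y,y',z'\}$ is not minimal. Inside $\{y,y',z\}$, the path $\emptyset\to\{y\}$ is a dead end. Inside the mix, it rejoins the model at $\{z'\}$.

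We show that a random program exhibits this effect for exponentially many paths at once.

**Theorem 2.** *If $\alpha<\alpha^*$, then w.h.p. every table scheme for $\Pi$ has width $2^{2^{\Omega(k)}}$. In particular, $\mathcal{DP}_{\mathsf{PRIM}}$ and $\mathcal{DP}_{\mathsf{INC}}$ compute a table of this size on every nice TD of the respective graph.*

*Proof (Idea).* We find a stretch of a model that contains $R=2^{\Omega(k)}$ disjoint paths. For at least half of the sets $S\subseteq\{1,\dots,R\}$, we extend the stretch in both directions to an answer set. On the left, the paths in $S$ branch off from the model. On the right, the paths outside $S$ rejoin it. Combining the left part for $S$ with the right part for $S'$ gives a non-minimal model whenever $S\not\subseteq S'$. A second construction handles partitions that separate nearby atoms in many places. Appendix A.2 contains the full proof. ∎

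Hence the factor $2^{2^{k+2}}$ of [9] has the right form for almost all programs below the threshold. For small $\alpha$, we can also determine how the top exponent depends on $\alpha$, up to an absolute constant.

**Theorem 3.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, w.h.p. $\mathcal{DP}_{\mathsf{PRIM}}$ runs in time at most $2^{2^{(\alpha/2+\varepsilon)k}}$ on the layer decomposition of $\Pi$. If $\alpha\le1/2$ and $\lambda\ge\alpha$, then w.h.p. every table scheme for $\Pi$ has width at least $2^{2^{\alpha k/500}}$.*

*Proof.* See Appendix A.3. ∎

**Remark 1.** The lower bounds concern methods that represent all answer sets, as the algorithms of [9] do. They are not time bounds for arbitrary algorithms. A single answer set of $\Pi$ is easy to find: take a path from layer $1$ to layer $n$ with as few atoms as possible.

### 3.3 Consequences for Counting and Encodings

Counting algorithms sometimes save rows by inclusion–exclusion. To cover this, let a *weighted table scheme* assign an element of a field to each combination. The value of $M$ is the sum, over all selections of rows, of the product of the resulting weights. In a weighted scheme for $\Pi$, this value is $1$ for answer sets and $0$ for all other sets.

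Another approach is to translate the program for a SAT-based tool. A *CNF encoding* of $\Pi$ is a CNF formula, possibly with auxiliary variables, whose models project exactly onto the answer sets.

**Corollary 1.** *W.h.p., the following holds.*

1. *If $\alpha>\alpha^*$, then $\Pi$ has a CNF encoding of primal treewidth $O(k)$. For all integer costs on literals, the answer sets of minimum cost can be counted in time polynomial in the size of $\Pi$ and the bit length of the costs.*
2. *If $\alpha<\alpha^*$, then every CNF encoding of $\Pi$, regardless of its size, has primal treewidth $2^{\Omega(k)}$. Every weighted table scheme for $\Pi$, over any field, has width $2^{2^{\Omega(k)}}$.*

*Proof.* See Appendix A.4. ∎

## 4 Conclusion

On random layered programs, double-exponential tables are typical and unavoidable for $\alpha<\alpha^*$. For $\alpha>\alpha^*$, the existing counterwitness algorithm is already single exponential. The treewidth is the same in both regimes, and answer sets are plentiful in both. We leave open the behavior at $\alpha=\alpha^*$, the corresponding question for sparse programs with short rules, and whether the lower bound extends to decomposable circuits that do not follow a fixed tree.

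## A Omitted Proofs

Throughout, $b$ is sufficiently large.

### A.1 Proof of Theorem 1 (Single-Exponential Tables)

A *window* is an interval of $L$ consecutive layers, for a constant $L$ chosen below. A path *crosses* the window if it runs from its first layer to its last.

**Lemma 1.** *Let $P$ be a path crossing the window that ends in layer $i$. Let $\Sigma$ be a set of states in the window that meets every crossing path of $\Gamma[P]$. Then the paths $M$ from layer $1$ to layer $i$ that end with $P$ give rise to at most $2^{|\Sigma|}$ rows at $t_i$.*

*Proof.* Given $M$, mark $s\in\Sigma$ if some path of $\Gamma[M]$ from layer $1$ to $s$ differs from the corresponding initial part of $M$.

Every path $C\subsetneq M$ from layer $1$ to layer $i$ meets some $s\in\Sigma$, and it differs from $M$ up to $s$ or after $s$. By (1), a set $Y$ is therefore a counterwitness exactly if $\Gamma[P]$ has a path from some $s\in\Sigma$ to $(i,Y)$ such that

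- $s$ is marked, or
- $s$ lies on $P$ and the path differs from the final part of $P$.

So $P$ and the marks determine the row. ∎

**Proposition 2.** *If $\alpha>\alpha^*$, there is a constant $L$ for which the following holds w.h.p. For every window and every path $P$ crossing it, fewer than $L$ states suffice to meet all crossing paths of $\Gamma[P]$.*

*Proof.* Fix $\beta\in(\alpha^*,\alpha)$, so that $\beta>1/2$ and $h(\beta)<\beta$. Choose $L\ge2$ with $(\alpha-\beta)L\ge\alpha+\lambda+1$. Then
$$2^{\beta bL}q^{L-1}\le2^{-(\lambda+1)b}.$$

Fix a window. At most $2^{h(\beta)bL}\le2^{\beta bL}$ sets of its atoms have size at least $\beta bL$. Each is a crossing path with probability $q^{L-1}$. Hence such a path exists with probability at most $2^{-(\lambda+1)b}$.

Now consider sets $P$ of fewer than $\beta bL$ atoms of the window. Each crossing path of $\Gamma[P]$ is a subset of $P$, and paths without common states have no common edges. The probability that some such $\Gamma[P]$ contains $L$ state-disjoint crossing paths is therefore at most
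$$2^{bL}\big(2^{\beta bL}q^{L-1}\big)^L\le2^{-\lambda bL}.$$

There are at most $2^{\lambda b+1}$ windows, so w.h.p. neither event occurs in any of them. By Menger's theorem [7], the least number of states meeting all crossing paths equals the largest number of state-disjoint crossing paths. The claim follows. ∎

*Proof of Theorem 1.* By Lemma 1 and Proposition 2, each node $t_i$ with $i\ge L$ has at most $2^{bL+L}$ rows. For $i<L$, this bound is trivial. Every other table is larger by a factor of at most $2^b$, since it is reached from the leaf or from some $t_i$ by at most $b$ introductions, followed by removals. There are $O(nb)=2^{O(b)}$ nodes, and each row has size $2^{O(b)}$. The total time is $2^{O(b)}$. ∎

### A.2 Proof of Theorem 2 (Double-Exponential Tables)

We first fix constants, for any $\alpha\in(0,1)$. By strict concavity, $h(\alpha/2)>\alpha$. Choose $\gamma\in(0,\alpha/3)$ so small that $h(\alpha/2)>\alpha+\gamma$. If $\alpha<\alpha^*$, we also require $h(\alpha)>\alpha+\gamma$ and $h(\alpha+\gamma)>\alpha+\gamma$. Put
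$$U=1/q,\quad w=\lceil\gamma b\rceil,\quad W=2^w,\quad \ell=\lceil\alpha/\gamma\rceil+2,\quad m=\big\lfloor2^{\min\{\lambda,\gamma/20\}b}\big\rfloor.$$
Then $m\le n$, $\ell\ge3$, and
$$m^{20}\le W,\qquad W^3\le U\le W^{\ell-2}. \tag{2}$$
Let $R$ be the largest integer for which $T:=(R+1)\ell$ is at most $\sqrt m/3$. Thus $R=2^{\Omega(k)}$.

We work within the first $m$ layers. A partition $(A,B)$ of all atoms is *balanced* if each part contains at least $mb/4$ atoms of these layers.

**Lemma 2.** *Suppose that every balanced partition has a fooling family of size $F$. Then every table scheme for $\Pi$ has width at least $F$, and every weighted one has width at least $\sqrt F$.*

*Proof.* For each node, count the atoms of the first $m$ layers that are read in its subtree. Descend from the root, always to a child with the largest count, until the count is at most $2mb/3$. At the node $t$ reached, the count is at least $(2mb/3-1)/2\ge mb/4$. So the set $A$ of atoms read in the subtree of $t$ defines a balanced partition.

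If two answer sets are accepted using the same row at $t$, we can exchange their selections below $t$, and both mixes are accepted. The members of a fooling family therefore need distinct rows at $t$.

For weighted schemes, we use the argument of [8]. Let $G$ be the $F\times F$ matrix, indexed by the fooling family, whose entry at $(M,M')$ is the value of $(M\cap A)\cup(M'\cap B)$. Splitting this value according to the row selected at $t$ shows that the rank of $G$ is at most the width. The entrywise product of $G$ and $G^{\mathsf T}$ is the identity matrix, and it is a submatrix of $G\otimes G^{\mathsf T}$. Hence $F\le(\operatorname{rank}G)^2$. ∎

An *$(i,j)$-segment* is a path from $(i,\emptyset)$ to $(j,\emptyset)$. It is *minimal* if no other $(i,j)$-segment is a subset of it.

**Lemma 3.** *W.h.p., for all $i<j$ there is a set $O$ of atoms outside the layers $i,\dots,j$ with the following properties. If $P$ is an $(i,j)$-segment, then $O\cup P$ is a model. If $P$ is a concatenation of minimal segments, then $O\cup P$ is an answer set.*

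*Proof.* With probability at least $1-2n2^b\exp(-q2^b)$, every state has a neighbor in each adjacent layer. In that case, let $O$ be the union of an inclusion-minimal path from layer $1$ to $(i,\emptyset)$ and an inclusion-minimal path from $(j,\emptyset)$ to layer $n$. The first property is clear.

For the second, a model contained in $O\cup P$ is empty in every layer where two of the pieces meet. It therefore splits into pieces in the same way. By minimality, each of them equals the corresponding piece of $O\cup P$. ∎

We will find segments by adding them to $\Gamma$ at random and showing that this hardly changes the distribution of $\Gamma$. This combines the planting method (cf. [1]) with the second moment method for subgraphs (cf. [14]). Here, the subgraphs have size exponential in $b$.

**Definition 4.** A *pattern* consists of three parts:

- a directed graph $H$ whose vertices are assigned to layers in $\{1,\dots,m\}$, with each edge leading to the next layer;
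- a random map $\varphi$ that sends each vertex to a state of its layer;
- numbers $N(v)\ge1$ such that, for every vertex set $D$ and all states $s_v$,
$$\Pr[\varphi(v)=s_v\text{ for all }v\in D]\le\prod_{v\in D}\frac1{N(v)}. \tag{3}$$

A vertex is *pinned* if its image is prescribed, and then $N(v)=1$.

For a weakly connected subgraph $K$ of $H$ with at least one edge, let $g(K)$ be the number of injective layer-preserving homomorphisms $K\to H$. Put
$$f(K)=\frac{U^{|E(K)|}}{\prod_{v\in V(K)}N(v)},\qquad \Delta=\sum_Kg(K)f(K).$$
The pattern is *plantable* if $\Delta\le m^{-12}$ and $\varphi$ is injective with probability at least $1-m^{-12}$. To *plant* it, we draw $\varphi$ independently of $\Gamma$, conditioned on being injective, and add the edges $\varphi(E(H))$ to $\Gamma$.

If $K$ is a tree, then
$$f(K)=\frac1U\prod_{v\in V(K)}\frac U{N(v)}. \tag{4}$$

**Lemma 4.** *Planting a plantable pattern changes the distribution of $\Gamma$ by at most $m^{-6}$ in total variation distance.*

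*Proof.* Write $E=E(H)$ and $\eta=m^{-12}$. The density of the new distribution with respect to the old one is
$$Z(\Gamma)=U^{|E|}\Pr_\varphi[\varphi(E)\subseteq\Gamma\mid\varphi\text{ injective}].$$
Let $\varphi,\varphi'$ be independent copies, both conditioned on being injective. Then
$$\mathbb E Z^2=\mathbb E\,U^{|\varphi(E)\cap\varphi'(E)|}=\sum_{F\subseteq E}(U-1)^{|F|}\Pr[\varphi(F)\subseteq\varphi'(E)].$$

Fix $F$ and $\varphi'$. If $\varphi(F)\subseteq\varphi'(E)$, then $\varphi'^{-1}\circ\varphi$ is an injective layer-preserving homomorphism on each component $K$ of the graph formed by $F$. These homomorphisms determine $\varphi$ on all ends of edges in $F$. By (3), the term for $F$ is thus at most $(1-\eta)^{-1}\prod_Kg(K)f(K)$, where the first factor accounts for the conditioning.

Since $F$ is determined by its set of components,
$$\mathbb E Z^2\le\frac1{1-\eta}\prod_K\big(1+g(K)f(K)\big)\le\frac{e^\eta}{1-\eta}\le1+4\eta,$$
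where $K$ now ranges over all subgraphs counted in $\Delta$. As $\mathbb EZ=1$, the total variation distance is $\frac12\mathbb E|Z-1|\le\sqrt\eta$. ∎

The next lemma shows that the original edges create no unwanted segments.

**Lemma 5.** *Let $i<j\le m$. Let $Q$ be a fixed set of atoms such that $\prod_{u\in J}q\,2^{|Q\cap V_u|}\le2W^2$ for every interval $J$ of layers strictly between $i$ and $j$. Let $D$ be a fixed layered graph on at most $m^2$ states. Assume that these states lie in layers $i,\dots,j$, are subsets of $Q$, and include $(i,\emptyset)$ and $(j,\emptyset)$. Then, with probability at least $1-m^{-12}$, every $(i,j)$-segment of $\Gamma\cup D$ contained in $Q$ uses only edges of $D$.*

*Proof.* In such a segment, a maximal run of edges outside $D$ is a path of $\Gamma[Q]$ between two states of $D$. For two given states in layers $u_1<u_2$, the expected number of such paths is
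$$q\prod_{u_1<u<u_2}q\,2^{|Q\cap V_u|}\le2W^2/U\le2/W.$$
There are at most $m^4$ pairs of states, and $2m^4/W\le m^{-12}$ by (2). ∎

Our first construction ties any two atoms together. It works for every $\alpha\in(0,1)$.

**Proposition 3.** *W.h.p., the following holds whenever $i+\ell\le j\le m$ and $x,y$ are distinct atoms in layers strictly between $i$ and $j$. There are minimal $(i,j)$-segments $P,P'$ with $x,y\in P\setminus P'$ such that no other $(i,j)$-segment is contained in $P\cup P'$.*

*Proof.* Fix $i,j,x,y$. In every intermediate layer, mark two atoms, so that $x$ and $y$ are marked. Let $H$ consist of two internally disjoint paths whose common ends are pinned to $(i,\emptyset)$ and $(j,\emptyset)$. Map the inner vertices independently to uniformly random sets of size $\lfloor\alpha b/2\rfloor$. On the first path, these sets contain both marked atoms of their layer. On the second, they contain neither.

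The map is always injective. Each inner vertex has $2^{(h(\alpha/2)+o(1))b}\ge UW$ possible images, so we can take $N(v)=UW$ for it.

The underlying graph of $H$ is a cycle. It has at most $5m^2$ connected subgraphs $K$, and $g(K)\le2$ for each of them. If $K$ is a proper subgraph with zero, one or two pinned vertices, then (4) bounds $f(K)$ by $1/U$, $1/W$ or $UW^{-(\ell-1)}$, respectively. For the whole cycle, $f(K)\le U^2W^{-2(\ell-1)}$. By (2), all these bounds are at most $1/W$. Hence $\Delta\le10m^2/W$, and the pattern is plantable.

Plant it, and let $P,P'$ be the two resulting segments. Each layer of $Q=P\cup P'$ has at most $\alpha b$ atoms, so Lemma 5 applies. With probability at least $1-m^{-12}$, the only segments contained in $Q$ are $P$ and $P'$. They are incomparable, hence both minimal. By Lemma 4, the original graph lacks such a pair with probability at most $2m^{-6}$. A union bound over the at most $m^4b^2$ choices of $i,j,x,y$ finishes the proof. ∎

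For the main construction, assume $\alpha<\alpha^*$. Let $d_u=\lfloor\alpha bu\rfloor-\lfloor\alpha b(u-1)\rfloor$. For every interval $J$ of layers, the sum of the $d_u$ telescopes, so
$$\tfrac12\le\prod_{u\in J}q\,2^{d_u}\le2. \tag{5}$$
By the choice of $\gamma$,
$$\binom b{d_u}\ge UW\qquad\text{and}\qquad\binom b{d_u+w}\ge UW. \tag{6}$$
This is the only place where $\alpha<\alpha^*$ is used.

**Definition 5.** Let $i+T<j$ and $j+T\le m$, and let $S\subseteq\{1,\dots,R\}$.

- The *trunk* consists of $R+1$ disjoint paths from layer $i+T$ to layer $j$: a *spine* and *tracks* $1,\dots,R$.
- Given an injective map $\varphi_0$ of the trunk, the *left comb* for $S$ has a spine from layer $i$ to layer $i+T$. Its ends are pinned to $(i,\emptyset)$ and to the first state of the trunk's spine. For each $e\in S$, a path called *tooth $e$* leaves the spine in layer $i+e\ell$. It ends in a vertex pinned to the first state of track $e$.
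- The *right comb* for $S$ has a spine from layer $j$ to layer $j+T$. Its ends are pinned to the last state of the trunk's spine and to $(j+T,\emptyset)$. For each $e\notin S$, tooth $e$ starts in a vertex pinned to the last state of track $e$. It enters the spine in layer $j+T-e\ell$.

The teeth of a comb are pairwise disjoint, and each shares one vertex with the spine. The layers $i+T-1$ and $j+1$ are called *wide*.

In all three patterns, the unpinned spine vertices are mapped independently to uniformly random sets. In layer $u$, the set has size $d_u+w$ if the layer is wide, and size $d_u$ otherwise. For these vertices, $N(v)=UW$. Every other unpinned vertex is then mapped independently to a uniformly random subset of the spine's set in its layer. For these vertices, $N(v)$ is the number of such subsets.

Condition (3) follows from (6) by first exposing the spine.

**Lemma 6.** *The trunk is plantable. For every injective $\varphi_0$ and every $S$, so are both combs.*

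*Proof.* Each layer contains at most $m$ vertices. Two unpinned vertices of layer $u$ collide with probability at most $2^{-d_u}\le2/U$. Pinned vertices have distinct images and share no layer with unpinned ones. So injectivity fails with probability at most $m^3/U\le m^{-12}$.

The trunk has at most $m^3$ connected subgraphs $K$. Each satisfies $g(K)\le m$, and $f(K)\le2/U$ by (4) and (5). Thus $\Delta\le2m^4/U\le m^{-12}$.

Next, consider the left comb. The right comb is treated in the same way after reversing all edges. The comb is a tree with in-degrees at most one. Call the spine vertices in layers $i,i+\ell,\dots,i+T$ *joints*. Let $K$ be a subtree with at least one edge and exactly $c$ joints, and put $c'=\max\{c,1\}$.

If $c=0$, then $K$ lies within the spine or within one tooth. Otherwise, $K$ consists of an interval of the spine and initial parts of the teeth at its joints. Consequently:

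- there are at most $m^{c'+2}$ subtrees with exactly $c$ joints;
- $K$ meets at most $c'$ teeth;
- $K$ has at most $c'$ pinned vertices, because the two pinned joints carry no tooth;
- $K$ has at most $c'+1$ sinks.

As in-degrees are at most one, a homomorphism is determined by the images of the sinks. Hence $g(K)\le m^{c'+1}$.

We now bound the product in (4). A pinned vertex contributes $U$, and an unpinned spine vertex contributes $1/W$. By (5), the inner vertices of one tooth together contribute at most $2$. They contribute at most $2/W$ if they include the vertex in the wide layer.

Suppose that $c\le1$. If $K$ has no pinned vertex, then $f(K)\le2/U$. If it has one, then it also contains the unique neighbor of that vertex. This neighbor is an unpinned spine vertex or a tooth vertex in the wide layer. In either case, $f(K)\le2/W$.

Suppose that $c\ge2$. Then $K$ contains at least $(c-1)(\ell-1)$ unpinned spine vertices, and (2) gives
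$$f(K)\le U^{c-1}\,2^c\,W^{-(c-1)(\ell-1)}\le2^cW^{1-c}.$$

Altogether,
$$\Delta\le\frac{4m^5}W+\sum_{c\ge2}m^{2c+3}\,2^c\,W^{1-c}\le\frac{9m^7}W\le m^{-12}.\qquad∎$$

**Proposition 4.** *Let $\alpha<\alpha^*$. W.h.p., the following holds whenever $i+T<j$ and $j+T\le m$. There are at least $2^{R-1}$ minimal $(i,j+T)$-segments that agree on layers $i+T,\dots,j$. Any two of them can be ordered so that following the first up to layer $j$, and the second afterwards, gives a segment that is not minimal.*

*Proof.* Fix $i$ and $j$. Consider a transition graph that contains the image of the trunk under an injective map $\varphi_0$. Call $S$ *realizable* if the graph also contains images of both combs for $S$ such that the three spines form a minimal segment. All maps here are required to be possible outcomes in Definition 5.

Plant the trunk, and fix $S$. Suppose for the moment that we also plant both combs. Let $D$ be the union of the three images, and let $Q$ be the segment formed by their spines. There are only two wide layers, so by (5), Lemma 5 applies. With probability at least $1-m^{-12}$, every $(i,j+T)$-segment contained in $Q$ lies in $D$.

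A path of $D$ that leaves the spine follows a left tooth $e\in S$ and then track $e$. It stops there, since the right comb has no tooth $e$. So $Q$ is the only $(i,j+T)$-segment of $D$. Hence $S$ is realizable with probability at least $1-m^{-12}$.

Now condition on $\varphi_0$ and on the edges between layers $i+T$ and $j$. The parts of $\Gamma$ to the left and to the right of these layers are independent and retain their distributions. By Lemmas 4 and 6, omitting the planting of the combs changes probabilities by at most $2m^{-6}$. So if only the trunk is planted, each $S$ fails to be realizable with probability at most $3m^{-6}$. By Markov's inequality, at least half of all sets $S$ are realizable with probability at least $1-6m^{-6}$.

The existence of a map $\varphi_0$ with this property depends only on the graph. By Lemmas 4 and 6 for the trunk, such a map exists in the original graph $\Gamma$ with probability at least $1-7m^{-6}$. W.h.p., this holds for all of the at most $m^2$ pairs $(i,j)$.

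Fix such a $\varphi_0$. For each realizable $S$, fix suitable images of the combs, and let $P_S$ be the resulting minimal segment. Take distinct realizable sets $S,S'$, say with $e\in S\setminus S'$. Let $P$ follow $P_S$ up to layer $j$ and $P_{S'}$ afterwards.

Consider the segment that starts along $P_S$, takes the left tooth $e$ for $S$, follows track $e$, takes the right tooth $e$ for $S'$, and finishes along $P_{S'}$. It is a subset of $P$. It differs from $P$ because $\varphi_0$ is injective. Thus $P$ is not minimal. This also shows that $P_S\ne P_{S'}$, since otherwise $P=P_S$. ∎

*Proof of Theorem 2.* Assume the conclusions of Lemma 3 and Propositions 3 and 4, and let $(A,B)$ be any balanced partition. Call an index $u<m$ *mixed* if $V_u\cup V_{u+1}$ meets both $A$ and $B$.

*Case 1: there are at least $T=(R+1)\ell$ mixed indices.* For $e=1,\dots,R+1$, let $u_e$ be the $e\ell$-th smallest of them. For $e\le R$, choose $x_e\in A$ and $y_e\in B$ in $V_{u_e}\cup V_{u_e+1}$. Proposition 3 gives minimal $(u_e-1,u_{e+1}-1)$-segments $P_e,P'_e$ for these two atoms.

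A mix of $P_e$ and $P'_e$ is contained in $P_e\cup P'_e$ and contains exactly one of $x_e,y_e$. It is therefore not a segment. By Lemma 3, choosing $P_e$ or $P'_e$ for every $e$ and adding a common set $O$ gives $2^R$ answer sets. Two distinct choices differ at some $e$, so their mixes are not models. These answer sets form a fooling family.

*Case 2: there are fewer than $T$ mixed indices.* Cut the sequence of the first $m$ layers after each mixed index. This gives at most $T$ runs. Every run with at least two layers lies entirely in $A$ or entirely in $B$. The runs with at most $T$ layers together contain at most $T^2\le m/9$ layers. As the partition is balanced, both $A$ and $B$ contain a run with more than $T$ layers.

Hence there are $i,j$ with $i+T<j$ and $j+T\le m$ such that layers $i,\dots,i+T$ lie in one part and layers $j,\dots,j+T$ lie in the other. Extend the segments of Proposition 4 by the set $O$ of Lemma 3. This gives at least $2^{R-1}$ answer sets. For any two of them, one mix is the union of $O$ and a non-minimal segment. That mix contains a smaller model, so the family is fooling.

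By Lemma 2, every table scheme for $\Pi$ has width at least $2^{R-1}=2^{2^{\Omega(k)}}$. ∎

### A.3 Proof of Theorem 3 (The Top Exponent)

Let $U=1/q$ and $E=2^{\varepsilon b}$. Call a subset of a layer *large* if it has more than $(\alpha+\varepsilon)b$ atoms. W.h.p., $\Gamma$ has the following two properties.

(a) *Let $\Sigma$ be a set of $p$ states in one layer, where $1\le p\le U$, and let $Q$ be a large subset of an adjacent layer. Then at least $pE/4$ subsets of $Q$ are neighbors of $\Sigma$.*

Indeed, their number is binomial with mean at least $UE(1-(1-q)^p)\ge pE/2$. By the Chernoff bound, it is below $pE/4$ with probability at most $e^{-pE/16}$. For each $p$, there are at most $2n2^{b(p+1)}$ choices of $\Sigma$ and $Q$, so a union bound applies.

(b) *Any two sets of $p'=\lceil UE/10\rceil$ states in consecutive layers are joined by an edge.*

This fails with probability at most $n2^{2bp'}e^{-qp'^2}=o(1)$.

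Let $r=\lceil2/\varepsilon\rceil+1$ and $L=2r+2$. Let $P$ be a path crossing the window of length $L$ that ends in layer $i$. If $P$ is not large in some layer, then the states of $\Gamma[P]$ in that layer meet all crossing paths. By Lemma 1, $P$ accounts for at most $2^{UE}$ rows at $t_i$.

Otherwise, let $Y\subseteq P\cap V_i$. By repeated use of (a), the first state of $P$ reaches at least $\lfloor U\rfloor E/4>p'$ states of $\Gamma[P]$ in $r$ steps. Likewise, more than $p'$ states reach $(i,Y)$ in $r$ steps within $\Gamma[P]$. These two sets lie in consecutive layers. Delete the state of $P$ from the first set and apply (b). This gives a path of $\Gamma[P]$, different from $P$, from the first state of $P$ to $(i,Y)$. So every $Y$ is a counterwitness, and $P$ accounts for at most one row.

As in the proof of Theorem 1, all tables therefore have at most $2^{UE+O(b)}$ rows. The running time is polynomial in this bound, hence at most $2^{2^{(\alpha/2+\varepsilon)k}}$.

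For the lower bound, let $\alpha\le1/2$ and $\lambda\ge\alpha$. The function $h(x)/x$ is decreasing, and $h(1/4)$, $h(1/2)$ and $h(3/5)$ all exceed $3/5$. Hence $\gamma=\alpha/5$ meets the requirements of Appendix A.2. With this choice, $\ell=7$ and $m=\lfloor2^{\alpha b/100}\rfloor$, so $R-1\ge2^{\alpha k/500}$. The claim follows from the bound $2^{R-1}$ in the proof of Theorem 2. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* With probability at least $1-nq^{4^b}$, each pair of consecutive layers has a rule. The primal graph is then the union of the cliques $V_i\cup V_{i+1}$ and has treewidth $2b-1$. The number of rules lies between $n-1$ and $n4^b$.

Proposition 3 holds for every $\alpha\in(0,1)$. Apply it to $\lfloor(m-1)/\ell\rfloor$ consecutive intervals of length $\ell$. Each has two minimal segments, so Lemma 3 gives at least $2^{\lfloor(m-1)/\ell\rfloor}$ answer sets. ∎

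*Proof of Corollary 1.* Let $\alpha>\alpha^*$. Theorem 1 gives a table scheme of width $2^{O(k)}$ on a path. Encode the row selected at each node by $O(k)$ variables. Express the permitted combinations by clauses over the variables of the node, the variables of its child, and the atom read. The resulting CNF encoding has primal treewidth $O(k)$.

Each answer set has exactly one derivation in these tables, and the tables do not depend on the costs. As in [9], we store with each row the least cost of a derivation and the number of derivations attaining it. The counts have at most $nb+1$ bits, so the computation takes polynomial time.

Now let $\alpha<\alpha^*$. A CNF encoding of primal treewidth $p$ gives a table scheme of width at most $2^{p+1}$. To see this, take a nice TD and let the rows of a node be the assignments of its bag that satisfy all clauses within the bag. Permit the combinations that agree on shared variables, and read each atom where it is removed. Theorem 2 now gives $p=2^{\Omega(k)}$. The bound for weighted schemes follows from Lemma 2 and the fooling families constructed in the proof of Theorem 2. ∎
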